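\documentclass[twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\def\XX{\mathbb X}
\def\BB{\mathbb B}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\GG{\mathbb G}
\def\Q{\mathcal Q}
\def\Res{\mathcal R}
\def\one{\mathbf 1}
\def\Prob{\mathsf{Prob}}
\DeclareMathOperator*{\median}{median}

\title{Optimal local learning by eignets on arbitrary data spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A basic task in the analysis of a large data set is to recover a function on a small region from noisy values at random points. Mhaskar showed how to do this on a data space of dimension $q$ with kernel networks called eignets. His theorem gives accuracy $n^{-\gamma}$ for smoothness $\gamma$ from about $n^{q+2\gamma}\log n$ samples. It assumes bounded labels, a prescribed smooth sampling density, and three further conditions on the space. We remove the three conditions, and show that two of them can fail. We allow an unknown sampling law, bounded below only near the region of interest, and noise with merely a finite variance $\eta^2$. Our eignets attain uniform accuracy $n^{-\gamma}$ with confidence $1-\delta$ from $O(n^q(1+\eta^2n^{2\gamma})\log(n/\delta))$ samples, and we prove that this order is optimal in every data space. For the $L^p$ error, $p<\infty$, the optimal order is the same without the logarithm. We also construct an eignet that adapts to the local smoothness and the local sampling density, and characterize local smoothness in terms of the data.
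\end{abstract}

\section{Introduction}\label{sec:intro}

A very large data set is usually processed one region at a time. The density of the data and the smoothness of the target function change from region to region, and neither is known beforehand. The labels may be almost exact, as in computer simulations, or they may have heavy tails. It is therefore natural to ask how many samples are needed for a given accuracy on a given region, and whether an explicit construction achieves this number.

Mhaskar \cite{M20} studied local approximation on \emph{data spaces}. These are metric measure spaces with an orthonormal system whose heat kernel has a Gaussian upper bound. His main result \cite[Theorem~4.1]{M20} says that an average of pre-fabricated kernel networks, with the labels as coefficients, approximates a function of smoothness $\gamma$ on a ball within $cn^{-\gamma}$, with probability $1-\delta$, if the sample size satisfies
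\begin{equation}\label{old}
M\ge cn^{q+2\gamma}\log(nB_n/\delta).
\end{equation}
Here $B_n$ comes from an assumed Bernstein--Lipschitz inequality. The theorem also assumes a smooth partition of unity, and it is derived from \cite[Theorem~8.3]{M20}, which uses bounded labels and an assumption on products of eigenfunctions. The sampling density $f_0$ has to be a known smooth cut-off function, because the average approximates $f_0f$ rather than $f$. No lower bound is given. Mhaskar and O'Dowd \cite{MO} later obtained the same exponent on unknown submanifolds of a sphere.

More is known on Euclidean domains. For a fixed noise level, the optimal rates go back to Stone \cite{Stone}. For exact values at random points they were found by Krieg, Novak, and Sonnleitner \cite{KNS}. DeVore, Nowak, Parhi, Petrova, and Siegel \cite{DNPPS} determined how the $L^p$ error, $p<\infty$, depends on the noise level for Besov classes on a cube. Their algorithm uses a grid of points, sub-Gaussian noise, and the value of the smoothness parameter. Ben-Hamou and Guyader \cite{BG} treated noise of finite variance for Lipschitz functions.

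On metric spaces, the sampling theory of Coulhon, Kerkyacharian, and Petrushev \cite{CKP} and its statistical applications \cite{CaKP,CGKPP} assume that the heat kernel is H\"older continuous and preserves constants. Talwai and Simchi-Levi \cite{TS} treat smoothness of first order under a Poincar\'e inequality. None of these properties is part of the definition of a data space, and there are no local polynomials to work with.

In this paper, we determine the sample complexity of local approximation in every data space. The principal features of our results are the following.
\begin{itemize}
\item We use no Bernstein--Lipschitz condition, product assumption, or partition of unity. It was left open in \cite{M20} whether the product assumption always holds. We give a data space in which both it and the Bernstein--Lipschitz condition fail.
\item We recover $f$ itself. The sampling law is unknown, and need only dominate $a$ times the measure of the space near the region of interest. The noise need only have variance at most $\eta^2$.
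\item The requirement \eqref{old} is replaced by $M\ge ca^{-1}n^q(1+\eta^2n^{2\gamma})\log(n/\delta)$. For exact labels, the error improves from $(\log M/M)^{\gamma/(q+2\gamma)}$ to $(\log M/M)^{\gamma/q}$.
\item The dependence on $n$, $\eta$, $a$, and $\delta$ is optimal in every data space, for every $\gamma>0$.
\item One eignet attains the optimal rate on all regions at once, without knowledge of $\gamma$ or $a$.
\item No risk functional is minimized. On a compact space, $O(n^q)$ neurons suffice.
\end{itemize}

The main new tool is Theorem~\ref{theo:cells}. The Gaussian upper bound alone allows one to cut a compact set, apart from a thin remainder, into $O(n^q)$ Borel cells on which all diffusion polynomials of degree $n$ are nearly constant. On these cells we run a residual iteration of the kind used by Feichtinger and Gr\"ochenig \cite{FG}, with averages replaced by medians of means \cite{NY}. The resulting operator is nonlinear, but we show that its error is still governed by a localized kernel. The adaptive rule is a variant of those of Lepski \cite{Lep} and Goldenshluger and Nemirovski \cite{GN}. The use of fresh samples at successive levels is familiar from Monte Carlo approximation \cite{Krieg}. The compactly supported kernels in the lower bound come from finite speed of propagation, as in \cite{Sik,FM,DKKP}.

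Section~\ref{sec:examples} contains examples, and Section~\ref{sec:setup} the definitions. We state the theorems in Section~\ref{sec:main}. The tools are developed in Sections~\ref{sec:prep}, \ref{sec:local}, and \ref{sec:cells}, and the theorems are proved in Section~\ref{sec:proofs}. Appendix~\ref{app:example} verifies the counterexample, and Appendix~\ref{app:prob} lists the facts from probability that we use.

\section{Motivating examples}\label{sec:examples}

\begin{example}
On the torus $\mathbb T^q$, the estimator of \cite{M20} agrees, up to a negligible error, with $M^{-1}\sum_jz_j\Phi_n(x,y_j)$. Here $(y_j,z_j)$ are the data, $\Phi_n(x,y)=\sum_{k\in\mathbb Z^q}h(|k|/n)e^{ik\cdot(x-y)}$, and $h$ is a smooth cut-off. Let the $y_j$ be uniform and let every $z_j=1$. The variance at $x$ is then $M^{-1}\sum_{k\ne0}h(|k|/n)^2\sim n^q/M$. So the exponent in \eqref{old} cannot be improved for this estimator, even for exact values of a constant function. \qed
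\end{example}

\begin{example}
A smooth, compact, connected Riemannian manifold with its Laplace--Beltrami eigenfunctions is a data space. So is $\RR^q$ with the Hermite functions. The corresponding eignets include periodic Gaussian networks, zonal function networks with activation $\exp(x\cdot y)$, and Gaussian networks on $\RR^q$; see \cite[Sections~2, 3]{M20}. \qed
\end{example}

\begin{example}\label{ex:cone}
Give the sphere $\mathbb S^2$ its geodesic distance and normalized area measure $\mu^*$. With $\theta$ the polar angle and $\varphi$ the longitude, consider the form
\begin{equation}\label{form}
\mathcal E(u)=\int_{\mathbb S^2}\Big(|\partial_\theta u|^2+\frac{|\partial_\varphi u|^2}{4\sin^2\theta}\Big)d\mu^*,\qquad u\in H^1(\mathbb S^2).
\end{equation}
It describes a surface with two conical points of angle $4\pi$. We show in Appendix~\ref{app:example} that its eigenfunctions define a data space satisfying neither the Bernstein--Lipschitz condition nor the product assumption. The main theorems of \cite{M20} do not apply to this space, while ours do. \qed
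\end{example}

\section{The set-up and definitions}\label{sec:setup}

\subsection{Data spaces}

Let $(\XX,\rho)$ be a connected metric space with a positive Borel measure $\mu^*$. We write $\BB(x,r)$ for a closed ball, and $\BB(A,r)=\{x:\rho(A,x)\le r\}$. We put $\|f\|_A=\sup_A|f|$ and $\|f\|=\|f\|_\XX$. The norm of $L^p(\mu^*,A)$ is $\|\cdot\|_{p,A}$, with $A$ omitted if $A=\XX$.

Let $0=\lambda_0\le\lambda_1\le\cdots\to\infty$, and let $\{\phi_k\}\subset C_0(\XX)\cap L^1(\mu^*)$ be a real orthonormal system with $\phi_0>0$ everywhere. We write $\hat f(k)=\int f\phi_k\,d\mu^*$. The members of $\Pi_n=\mathsf{span}\{\phi_k:\lambda_k<n\}$ are called diffusion polynomials, and $\bigcup_n\Pi_n$ is assumed dense in $C_0(\XX)$. A function of $n$ is \emph{fast decreasing} if it is $O(n^{-S})$ for every $S>0$.

\begin{definition}[{\cite[Definition~3.2]{M20}}]
The tuple $\Xi=(\XX,\rho,\mu^*,\{\lambda_k\},\{\phi_k\})$ is a \textbf{data space} if the following hold for some $q\ge1$ and $\kappa,\kappa_1,\kappa_2>0$.
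\begin{enumerate}
\item Closed balls are compact.
\item Spheres have measure zero, and $\mu^*(\BB(x,r))\le\kappa r^q$ for all $x$ and $r>0$.
\item For $x,y\in\XX$ and $0<t\le1$,
\begin{equation}\label{gauss}
\Big|\sum_ke^{-\lambda_k^2t}\phi_k(x)\phi_k(y)\Big|\le\kappa_1t^{-q/2}\exp\big(-\kappa_2\rho(x,y)^2/t\big).
\end{equation}
\item There are compact sets $\mathbb K_n$, whose diameters grow at most polynomially, such that the supremum and the integral of $(\sum_{\lambda_k<n}\phi_k^2)^{1/2}$ over $\XX\setminus\mathbb K_n$ are fast decreasing.
\end{enumerate}
\end{definition}

We fix a data space and a non-empty compact set $\Omega\subseteq\XX$, inside which the approximation takes place. If $\XX$ is compact, one may take $\Omega=\XX$.

\begin{rem}\label{rem:assumptions}
For comparison, we recall the additional conditions of \cite{M20}. The \emph{Bernstein--Lipschitz condition} asks for finite numbers $B_n$ with $|P(x)-P(y)|\le B_n\rho(x,y)\|P\|$ for $P\in\Pi_n$. The \emph{product assumption} asks for $A^*\ge1$ and $R_{j,k,n}\in\Pi_{A^*n}$ such that $\max_{\lambda_j,\lambda_k<n}\|\phi_j\phi_k-R_{j,k,n}\phi_0\|_p$ is fast decreasing for $p=1,\infty$. Its strong form asks that $\phi_j\phi_k\in\Pi_{A^*n}$. The third condition asks for arbitrarily fine partitions of unity by functions lying in all the classes $W_\gamma$ defined below. We assume none of these. \qed
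\end{rem}

\subsection{Smoothness classes}

\begin{definition}
Let $\gamma>0$ and $E_n(f)=\min_{P\in\Pi_n}\|f-P\|$. The class $W_\gamma$ consists of the $f\in C_0(\XX)$ with
$$\|f\|_{W_\gamma}=\|f\|+\sup_{n>0}n^\gamma E_n(f)<\infty.$$
We write $f\in W_\gamma^{\rm loc}(x)$ if $f$ coincides with a member of $W_\gamma$ on a neighborhood of $x$.
\end{definition}

The class $W_\gamma$ is $W_{\gamma,\infty}$ in \cite{M20}. The local classes there are defined through smooth cut-off functions, which our definition avoids.

Fix an even $C^\infty$ function $h:\RR\to[0,1]$ with $h=1$ on $[0,1/2]$ and $h=0$ on $[1,\infty)$. Put
$$\Phi_n(H;x,y)=\sum_kH(\lambda_k/n)\phi_k(x)\phi_k(y),\quad\Phi_n=\Phi_n(h;\circ,\circ),\quad\sigma_n(f)=\int\Phi_n(\circ,y)f(y)\,d\mu^*(y).$$
Then $\sigma_n$ maps bounded Borel functions into $\Pi_n$, and is the identity on $\Pi_{n/2}$.

\medskip\noindent\textbf{The constant convention.} \emph{The letters $c,c_1,\dots$ stand for positive constants whose values may change from place to place. They may depend on $\Xi$, $\Omega$, the filters, the kernel $G$ below, and the parameters $\gamma,L,r,p,S$. They never depend on $n$, $M$, $a$, $\eta$, $\delta$, or the law of the data.}\medskip

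We write $\omega_n(x,y)=1+n\rho(x,y)$, so that $\omega_n(x,y)\le\omega_n(x,u)\omega_n(u,y)$. A kernel $K$ is \textbf{localized at scale $n$} if $|K(x,y)|\le c(S)n^q\omega_n(x,y)^{-S}$ for every $S>0$. We will use the following known result; see \cite[Proposition~3.2]{M20} and \cite{MM}.

\begin{prop}\label{prop:loc}
If $H$ is even, infinitely differentiable, and compactly supported, then $\Phi_n(H;\circ,\circ)$ is localized at scale $n$, with constants independent of $n\ge1$.
\end{prop}

In particular, $C_0=\sup_{n\ge1,\,x}\int|\Phi_n(x,y)|\,d\mu^*(y)$ is finite (see \eqref{tail}). Since $\sigma_n(\phi_0)=\phi_0$, we have $C_0\ge1$. We put $\epsilon_0=1/(2C_0(1+C_0))$.

\subsection{Cells}

\begin{definition}
A \textbf{cell system} of order $n$ consists of a finite family $\Q_n$ of Borel sets, called cells, and a Borel set $Z_n$. These sets are pairwise disjoint, they cover $\Omega$, and they satisfy:
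\begin{enumerate}
\item[\rm(C1)] $|\Q_n|\le cn^q$, and each cell $Q$ has $\mathsf{diam}(Q)\le2/n$ and $\mu^*(Q)\ge cn^{-q}$;
\item[\rm(C2)] $|P(y)-P(y')|\le\epsilon_0\|P\|$ whenever $P\in\Pi_{2n}$ and $y,y'$ lie in the same cell;
\item[\rm(C3)] $\int_{Z_n}|\Phi_n(x,y)|\,d\mu^*(y)\le\epsilon_0$ for all $x\in\XX$.
\end{enumerate}
\end{definition}

Theorem~\ref{theo:cells} supplies such a system for each $n\ge1$, and we fix these systems. They do not depend on the data. If the Bernstein--Lipschitz condition holds with $B_n\le cn$, one can simply use the Voronoi cells of a fine net, with $Z_n$ empty.

\subsection{Eignets}

\begin{definition}[{\cite[Section~3.4]{M20}}]
A kernel $G$ is \textbf{smooth} if $W(y)G(x,y)=\sum_kb(\lambda_k)\phi_k(x)\phi_k(y)$ for some function $W$, where $b$ is positive and non-increasing, and $b(B^*t)/b(t)$ is fast decreasing for some $B^*\ge1$. An \textbf{eignet} with $d$ neurons is a function $\sum_{i=1}^da_iG(\circ,w_i)$.
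\end{definition}

Fix a smooth kernel $G$. For $n\ge1$, let $d=\dim\Pi_{B^*n}$. Choose Fekete points $w_1,\dots,w_d$, that is, points maximizing $|\det(\phi_{k-1}(w_i))_{k,i=1}^d|$. The maximum exists and is positive, because the $\phi_k$ are linearly independent members of $C_0(\XX)$. By Cramer's rule, the Lagrange basis $l_1,\dots,l_d$ of $\Pi_{B^*n}$ at these points satisfies $\|l_i\|\le1$. For $P\in\Pi_n$, define
$$\mathcal DP=\sum_k\frac{\hat P(k)}{b(\lambda_k)}\phi_k,\qquad\GG_n(P)=\sum_{i=1}^d\Big(\int l_i\,\mathcal DP\,d\mu^*\Big)W(w_i)G(\circ,w_i).$$
Thus $\GG_n(P)$ is a linear combination of the pre-fabricated eignets $\GG_n(\phi_k)$, which share the same $d$ neurons. If $\XX$ is compact, then $d\le cn^q$ by \eqref{christoffel}. Without the product assumption, the count given in \cite[Section~3.4]{M20} is $(d+1)^2$.

\section{Main results}\label{sec:main}

Let $Y=\{(y_j,z_j)\}_{j=1}^M$ be independent samples from a law $\tau$ on $\XX\times\RR$, and let $\nu^*$ be the marginal law of $y$. Throughout, we assume that
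$$f(y)=\EE(z\,|\,y)\in[-1,1],\qquad\mathsf{Var}(z\,|\,y)\le\eta^2,$$
where $f$ is a fixed Borel function on $\XX$ and $0\le\eta<\infty$.

\begin{definition}
Let $0<r\le1$ and $a,\gamma,L>0$. A non-empty compact set $A$ is \textbf{$(r,a,\gamma,L)$-regular} if $\BB(A,r)\subseteq\Omega$, the inequality $\nu^*\ge a\mu^*$ holds for Borel subsets of $\BB(A,r)$, and $f$ coincides on $\BB(A,r)$ with some $\tilde f$ satisfying $\|\tilde f\|_{W_\gamma}\le L$.
\end{definition}

We now describe the estimator. Its inputs are $Y$, $n\ge1$, an odd integer $\ell\ge1$, and a Borel function $g:\XX\to[-1,1]$, which serves as a default where data are lacking. Write $[t]=\max(-1,\min(1,t))$.

Let $N_Q$ be the number of indices $j$ with $y_j\in Q$. A cell $Q\in\Q_n$ is \emph{active} if $N_Q\ge\ell$. Let $\mathcal V$ be the complement in $\XX$ of the union of $Z_n$ and the active cells. Split the indices of each active cell into $\ell$ consecutive blocks $I$, whose sizes differ by at most one. For $P\in\Pi_n$, define
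$$m_Q(P)=\median_I\bigg(\Big[\frac1{|I|}\sum_{j\in I}z_j\Big]-\frac1{|I|}\sum_{j\in I}P(y_j)\bigg),\qquad\Res(P)=(g-P)\one_{\mathcal V}+\sum_{Q\text{ active}}m_Q(P)\one_Q,$$
and
\begin{equation}\label{iteration}
\mathcal T(P)=\sigma_n\big(P+\Res(P)\big).
\end{equation}
By Theorem~\ref{theo:stable}, $\mathcal T$ is a contraction of $\Pi_n$ with ratio $1/2$, for every data set. We denote its fixed point by $U_n(Y,\ell,g)$. Starting from $0$, one computes it within $n^{-S}$ in $O(\log n)$ steps.

Our main theorem concerns local recovery. We write
$$M_n=a^{-1}n^q\big(1+\eta^2n^{2\gamma}\big).$$

\begin{theorem}\label{theo:main}
Let $A$ be $(r,a,\gamma,L)$-regular and $n\ge2$.\\
{\rm(a)} Let $0<\delta<1$, let $\ell$ be the least odd integer $\ge\log(2|\Q_n|/\delta)$, and put $\mathcal G_n(Y)=\GG_n(U_n(Y,\ell,0))$. If $M\ge c_1M_n\log(n/\delta)$, then
$$\Prob\big(\|\mathcal G_n(Y)-f\|_A>c_2n^{-\gamma}\big)\le\delta.$$
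The constant $c_1$ depends only on $\Xi$, $\Omega$, and $h$.\\
{\rm(b)} Let $1\le p<\infty$, let $\ell$ be the least odd integer $>p$, and let $n=2^J$. Take disjoint consecutive subsamples $Y_1,\dots,Y_J$ of $Y$ with $|Y_j|=\lfloor2^{j-J-1}M\rfloor$. Put $F_0=0$ and $F_j=U_{2^j}(Y_j,\ell,[F_{j-1}])$. If $M\ge c_3M_n$, then
$$\sup_{x\in A}\EE\,|\GG_n(F_J)(x)-f(x)|^p\le c_4n^{-\gamma p}.$$
In particular, $\EE\|\GG_n(F_J)-f\|_{p,A}\le cn^{-\gamma}$.
\end{theorem}

\begin{rem}
Part (a) covers the situation of \cite[Theorem~4.1]{M20}. There $|z|\le1$ and $d\nu^*=\psi\,d\mu^*/\mathfrak m$, where $0\le\psi\le1$ is a known cut-off equal to $1$ on a ball $A$, and $\psi f\in W_\gamma$. Apply part (a) to the labels $\psi(y_j)z_j$, with $\eta=1$, $a=1/(2\mathfrak m)$, and $r$ so small that $\psi\ge1/2$ on $\BB(A,r)$. \qed
\end{rem}

Both sample sizes are optimal, even among estimators that know $\nu^*$, $\eta$, and $\gamma$.

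\begin{theorem}\label{theo:lower}
Let $\gamma>0$, $0<r\le1$, and $A=\BB(x_0,r)\subseteq\Omega$. Suppose that $\nu^*\le a\mu^*$ on $A$, and that $z=f(y)+\eta\zeta$, where $\zeta$ is standard normal and independent of $y$. There are constants $c_1,c_2,c_3$ such that the following hold for $n\ge c_3$ and every estimator $f^\sharp$ based on $Y$.\\
{\rm(a)} If $0<\delta\le1/2$ and $M\le c_1M_n\log(n/\delta)$, then
$$\sup_{\|f\|_{W_\gamma}\le1}\Prob\big(\|f^\sharp-f\|_A\ge c_2n^{-\gamma}\big)>\delta.$$
{\rm(b)} If $M\le M_n$, then $\sup_{\|f\|_{W_\gamma}\le1}\EE\|f^\sharp-f\|_{1,A}\ge c_2n^{-\gamma}$.
\end{theorem}

Next, we let the data choose the resolution at each point. Let $M\ge2$, $0<\delta<1$, and let $J$ be the largest integer with $2^{Jq}\le M$. Let $\ell$ be the least odd integer $\ge\log(2\delta^{-1}\sum_{j=0}^J|\Q_{2^j}|)$. For $0\le j\le J$, put $U^{(j)}=U_{2^j}(Y,\ell,0)$. Let $v_j$ equal $8\eta\sqrt{\ell/N_Q}$ on each active $Q\in\Q_{2^j}$, equal $0$ on $Z_{2^j}$, and equal $\infty$ elsewhere. Set
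$$t_j(x)=2C_0\sup\{v_j(y):\rho(x,y)<2^{-j/2}\}.$$
Starting with $g_{-1}=0$, let $g_j(x)$ be the point nearest to $g_{j-1}(x)$ in the interval $\{s:|s-U^{(j)}(x)|\le t_j(x)\}$. Finally, put $\mathcal G^*(Y)=\GG_{2^J}(\sigma_{2^J}([g_J]))$.

\begin{theorem}\label{theo:adaptive}
With probability at least $1-\delta$, the following holds simultaneously for all $r,a,\gamma,L$ and all $(r,a,\gamma,L)$-regular sets $A$:
$$\|\mathcal G^*(Y)-f\|_A\le c\left\{\Big(\frac{\log(M/\delta)}{aM}\Big)^{\gamma/q}+\Big(\frac{\eta^2\log(M/\delta)}{aM}\Big)^{\gamma/(q+2\gamma)}\right\}.$$
\end{theorem}

Our last result is an inverse theorem. In contrast to \cite[Theorem~4.3]{M20}, it concerns $f$ rather than $f_0f$, and the same class appears in both directions whether or not $\phi_0$ is constant.

\begin{theorem}\label{theo:inverse}
Let $f\in C_0(\XX)$, $S>0$, $0<\delta<1$, and let $\nu^*\ge a\mu^*$ on $\BB(x_0,r_0)\subseteq\Omega$. For $j\ge1$, let $Y_j$ be a sample of size at least $c_1a^{-1}2^{jq}(1+\eta^24^{jS})\log(4^j/\delta)$. Let $\mathcal G^{(j)}=\mathcal G_{2^j}(Y_j)$ be as in Theorem~\ref{theo:main}(a), with $2^{-j}\delta$ in place of $\delta$. With probability at least $1-\delta$, the following are equivalent for all $\gamma\in(0,S]$ and all $x$ with $\rho(x,x_0)<r_0$.\\
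{\rm(a)} $f\in W^{\rm loc}_\gamma(x)$.\\
{\rm(b)} $\sup_{j\ge2}2^{j\gamma}\|\mathcal G^{(j)}-\mathcal G^{(j-1)}\|_A<\infty$ for some ball $A$ of positive radius centered at $x$.
\end{theorem}

\begin{rem}
As in \cite{M20}, the constructions use the system $\{\lambda_k,\phi_k\}$. The adaptive eignet also uses the bound $\eta$. We have not tried to optimize the constants, and the one bounding $|\Q_n|$ may be very large in a general data space. \qed
\end{rem}

\section{Preparatory results}\label{sec:prep}

Taking $x=y$ and $t=n^{-2}$ in \eqref{gauss} gives
\begin{equation}\label{christoffel}
\sum_{\lambda_k<n}\phi_k(x)^2\le cn^q,\qquad n\ge1.
\end{equation}
Summation over dyadic annuli gives $\int n^q\omega_n(x,y)^{-q-1}d\mu^*(y)\le c$. Hence, for $S,d\ge0$,
\begin{equation}\label{tail}
\int_{\rho(x,y)\ge d}n^q\omega_n(x,y)^{-S-q-1}\,d\mu^*(y)\le c(1+nd)^{-S}.
\end{equation}
Consequently, if $K$ is localized at scale $n$, $v$ is bounded, and $d>0$, then
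\begin{equation}\label{nearfar}
\Big|\int K(x,y)v(y)\,d\mu^*(y)\Big|\le\|K(x,\circ)\|_1\sup_{\rho(x,y)<d}|v(y)|+c(1+nd)^{-S}\|v\|.
\end{equation}

The next proposition is a local form of \cite[Proposition~5.1]{M20}. Since $\Omega$ is an arbitrary compact set, it shows also that every ball has positive measure.

\begin{prop}\label{prop:volume}
For $x\in\Omega$ and $0<t\le1$, we have $\mu^*(\BB(x,t))\ge ct^q$.
\end{prop}
\begin{proof}
For $N\ge1$, Proposition~\ref{prop:loc} and \eqref{tail} give
$$0<\min_\Omega\phi_0\le\sigma_N(\phi_0)(x)\le cN^q\mu^*(\BB(x,t))+c(Nt)^{-1}.$$
Take $N=c_1/t$ with $c_1$ sufficiently large.
\end{proof}

\begin{prop}\label{prop:eignet}
For $n\ge1$, $S>0$, and $P\in\Pi_n$, we have $\|\GG_n(P)-P\|\le cn^{-S}\|P\|$.
\end{prop}
\begin{proof}
Let $I_n=\int(\sum_{\lambda_k<n}\phi_k^2)^{1/2}d\mu^*$. By \eqref{christoffel} and the fourth condition on a data space, $I_n$ grows at most polynomially. So does $\dim\Pi_n\le cn^{q/2}I_n$. Minkowski's inequality gives
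$$\|\mathcal DP\|_1\le b(n)^{-1}\|P\|\sum_{\lambda_k<n}\|\phi_k\|_1^2\le b(n)^{-1}I_n^2\|P\|.$$
Fix $x$, and let $H_x=\sum_{\lambda_k<B^*n}b(\lambda_k)\phi_k(x)\phi_k$. Then $H_x=\sum_iH_x(w_i)l_i$ and $\int H_x\,\mathcal DP\,d\mu^*=P(x)$. Therefore,
$$\GG_n(P)(x)-P(x)=\sum_i\Big(\int l_i\,\mathcal DP\,d\mu^*\Big)\big(W(w_i)G(x,w_i)-H_x(w_i)\big).$$
Each integral is at most $\|\mathcal DP\|_1$ in absolute value. For any $S'>q$, \eqref{christoffel} and the Schwarz inequality bound the last factor by
$$c\sum_{j\ge0}(2^jn)^qb(B^*2^jn)\le c\,b(n)\sum_{j\ge0}(2^jn)^{q-S'}\le c\,b(n)n^{q-S'}.$$
The assertion follows on taking $S'$ large.
\end{proof}

\section{Local approximation by diffusion polynomials}\label{sec:local}

The first theorem of this section is deterministic. Its constants are independent of $Y$, $\ell$, $g$, and $P$.

\begin{theorem}\label{theo:stable}
The map \eqref{iteration} satisfies $\|\mathcal T(P)-\mathcal T(P')\|\le\frac12\|P-P'\|$ on $\Pi_n$. Let $U$ be its fixed point. For each $P\in\Pi_{n/2}$, there is a kernel $T$, localized at scale $n$, such that $\sup_x\|T(x,\circ)\|_1\le2C_0$ and
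\begin{equation}\label{master}
U(x)-P(x)=\int T(x,y)\Res(P)(y)\,d\mu^*(y).
\end{equation}
In particular, $\|U\|\le2C_0$, and for $d,S>0$,
\begin{equation}\label{localerror}
|U(x)-P(x)|\le2C_0\sup_{\rho(x,y)<d}|\Res(P)(y)|+c(1+\|P\|)(1+nd)^{-S}.
\end{equation}
\end{theorem}
\begin{proof}
Let $P,P'\in\Pi_n$. The difference of the medians of two lists lies between the least and the greatest of the termwise differences. So, for each active $Q$, there is a probability measure $\alpha_Q$ on the sample points in $Q$ with $m_Q(P')-m_Q(P)=-\int(P'-P)\,d\alpha_Q$. With these measures fixed, define the linear operator
\begin{equation}\label{Rdef}
Rv=\sigma_n\bigg(v\one_{Z_n}+\sum_{Q\text{ active}}\Big(v-\int v\,d\alpha_Q\Big)\one_Q\bigg).
\end{equation}
Then $\mathcal T(P')-\mathcal T(P)=R(P'-P)$. By (C2) and (C3),
\begin{equation}\label{Rnorm}
\|Rv\|\le(1+C_0)\epsilon_0\|v\|=\frac{\|v\|}{2C_0},\qquad v\in\Pi_{2n}.
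\end{equation}
This proves the first assertion.

Now let $P\in\Pi_{n/2}$, and take $P'=U$. Since $\mathcal T(P)=P+\sigma_n(\Res(P))$, we get $U-P=R(U-P)+\sigma_n(\Res(P))$. Hence
\begin{equation}\label{neumann}
U-P=\sum_{k\ge0}R^k\sigma_n(\Res(P)).
\end{equation}

Put $R(x,u)=R(\Phi_{2n}(\circ,u))(x)$. For bounded $v$, we have $\int R(x,u)v(u)\,d\mu^*(u)=R(\sigma_{2n}(v))(x)$. So this kernel represents $R$ on $\Pi_n$, and \eqref{Rnorm} gives $\|R(x,\circ)\|_1\le1/2$. Cells have diameter at most $2/n$. Hence, for $v=\Phi_{2n}(\circ,u)$, the argument of $\sigma_n$ in \eqref{Rdef} is bounded at $y$ by $cn^q\omega_n(y,u)^{-S}\le cn^q\omega_n(x,y)^S\omega_n(x,u)^{-S}$. Integrating against $|\Phi_n(x,y)|$ shows that $R(x,u)$ is localized at scale $n$. The constants do not depend on the measures $\alpha_Q$.

The operator $R^k\sigma_n$ has the kernel
$$T_k(x,y)=\int\!\cdots\!\int R(x,u_1)\cdots R(u_{k-1},u_k)\Phi_n(u_k,y)\,d\mu^*(u_k)\cdots d\mu^*(u_1),$$
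where $T_0=\Phi_n$. Thus $\|T_k(x,\circ)\|_1\le2^{-k}C_0$. In each chain $x,u_1,\dots,u_k,y$, one of the $k+1$ steps has length at least $\rho(x,y)/(k+1)$. If it is the last step, we use the pointwise bound for $\Phi_n$. Otherwise, we use \eqref{tail} for that step and $|\Phi_n|\le cn^q$ for the last. Every remaining integration contributes at most $1/2$. Therefore,
$$|T_k(x,y)|\le c(k+1)2^{-k}n^q\Big(1+\frac{n\rho(x,y)}{k+1}\Big)^{-S}\le c(k+1)^{S+1}2^{-k}n^q\omega_n(x,y)^{-S}.$$
So $T=\sum_kT_k$ has the stated bounds, and \eqref{neumann} gives \eqref{master}. Finally, $\|\Res(P)\|\le1+\|P\|$. Taking $P=0$ gives $\|U\|\le2C_0$, and \eqref{nearfar} gives \eqref{localerror}.
\end{proof}

Next, we construct a substitute for the partition of unity. Fix a non-negative $C^\infty$ function $\chi$ with integral $1$ and compact support in $(0,\min(1,2\sqrt{\kappa_2}))$. Then $F(t)=\int\chi(s)\cos(st)\,ds$ is an even Schwartz function, $F(0)=1$, and $F>0$ on $[-1,1]$. Applying \eqref{christoffel} on dyadic blocks, we get
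\begin{equation}\label{Ftail}
\sum_{\lambda_k\ge t}|F(\lambda_k/n)\phi_k(x)\phi_k(y)|\le cn^q(1+t/n)^{-S},\qquad t\ge0,\ n\ge1.
\end{equation}
For bounded integrable $v$, we may therefore define $\Psi_n(v)=\int\Phi_n(F;\circ,y)v(y)\,d\mu^*(y)\in C_0(\XX)$. Part (a) below is the known finite speed of propagation (cf.\ \cite{Sik,FM}). We include a proof under the present hypotheses.

\begin{lemma}\label{lem:wave}
Let $n\ge1$.\\
{\rm(a)} $\Phi_n(F;x,y)=0$ if $\rho(x,y)>1/n$.\\
{\rm(b)} $\|\Psi_n(v)\|\le c\|v\|$, and $E_N(\Psi_n(v))\le c\min(1,(n/N)^S)\|v\|$ for $N,S>0$.
\end{lemma}
\begin{proof}
(a) Let $u,v$ be the indicators of small balls about $x,y$, at distance at least $1/n$ from each other. By Bessel's inequality, $w(s)=\sum_k\cos(s\lambda_k)\hat u(k)\hat v(k)$ is bounded and continuous. By \eqref{gauss}, as $t\to\infty$,
$$\mathcal L(t):=\int_0^\infty w(s)e^{-ts^2}ds=\frac12\sqrt{\frac\pi t}\sum_ke^{-\lambda_k^2/(4t)}\hat u(k)\hat v(k)=O\big(t^{(q-1)/2}e^{-4\kappa_2t/n^2}\big).$$
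Let $0<s_0<2\sqrt{\kappa_2}/n$. Then $e^{ts_0^2}\mathcal L(t)\to0$. Using Phragm\'en's classical device, we obtain
$$\int_0^\infty w(s)\Big\{1-\exp\big(-e^{t(s_0^2-s^2)}\big)\Big\}ds=\sum_{m\ge1}\frac{(-1)^{m-1}}{m!}e^{mts_0^2}\mathcal L(mt)\to0.$$
By dominated convergence, the left side tends to $\int_0^{s_0}w$. So $w=0$ on $[0,2\sqrt{\kappa_2}/n)$, and $\int u\Psi_n(v)\,d\mu^*=\int\chi(s)w(s/n)\,ds=0$. The kernel is continuous and balls have positive measure, so shrinking the balls proves (a).

(b) The first estimate follows from (a), \eqref{Ftail} with $t=0$, and the bound on the measure of balls. It implies the second for $N\le n$. Let $N>n$, fix $x$, and write $v=v_1+v_2$ with $v_1=v\one_{\BB(x,2/n)}$. Since $\|v_1\|_1\le cn^{-q}\|v\|$, \eqref{Ftail} with $t=N/2$ gives
$$|\Psi_n(v_1)(x)-\sigma_N(\Psi_n(v_1))(x)|\le c(n/N)^S\|v\|.$$
By (a), $\Psi_n(v_2)$ vanishes on $\BB(x,1/n)$. So \eqref{nearfar} gives the same estimate for $v_2$.
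\end{proof}

\begin{prop}\label{prop:extension}
Let $P_j\in\Pi_{2^j}$ be uniformly bounded, and suppose that $\|f-P_j\|_{\BB(x,4r)}=O(2^{-j\gamma})$ for some $r>0$. Then $f\in W_\gamma^{\rm loc}(x)$.
\end{prop}
\begin{proof}
In this proof, constants may depend on the sequence $\{P_j\}$. Choose $j_0\ge1$ with $2^{-j_0}\le r$. For $j>j_0$, let $n=2^{j+1}$, $D_j=P_j-P_{j-1}$, and
$$D_j'=\int\Phi_n(h/F;\circ,y)D_j(y)\,d\mu^*(y),$$
where $h/F$ is taken to be $0$ outside $[-1,1]$. Then $\Psi_n(D_j')=\sigma_n(D_j)=D_j$. By Proposition~\ref{prop:loc} and \eqref{nearfar}, $|D_j'|\le c2^{-j\gamma}$ on $\BB(x,3r)$.

Put $\tilde D_j=\Psi_n(D_j'\one_{\BB(x,3r)})$. By Lemma~\ref{lem:wave}, $\tilde D_j=D_j$ on $\BB(x,r)$, and $\|\tilde D_j\|\le c2^{-j\gamma}$. So $\tilde f=P_{j_0}+\sum_{j>j_0}\tilde D_j$ lies in $C_0(\XX)$ and equals $f$ on $\BB(x,r)$. The same lemma gives
$$E_N(\tilde f)\le E_N(P_{j_0})+c\sum_{j>j_0}2^{-j\gamma}\min\big(1,(2^j/N)^{\gamma+1}\big)\le cN^{-\gamma}.$$
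Hence $\tilde f\in W_\gamma$.
\end{proof}

\section{Cell systems}\label{sec:cells}

\begin{theorem}\label{theo:cells}
For every $n\ge1$, there is a cell system of order $n$. The constants in {\rm(C1)} depend only on $\Xi$, $\Omega$, and $h$.
\end{theorem}

The proof rests on the following lemma, which replaces the Bernstein--Lipschitz condition. The sets it produces need not contain any ball. What matters is that their number is bounded.

\begin{lemma}\label{lem:osc}
For each $\epsilon>0$, there is an integer $m$ with the following property. For all $n\ge1$ and $x_0\in\XX$, the ball $\BB(x_0,1/n)$ can be partitioned into at most $m$ Borel sets, on each of which every $P\in\Pi_{2n}$ has oscillation at most $\epsilon\|P\|$.
\end{lemma}
\begin{proof}
Write $\omega(u)=\omega_n(x_0,u)$, $s=q+1$, and $\mathcal H=L^2(n^q\mu^*)$. By \eqref{tail}, $\|\omega^{-s}\|_{\mathcal H}\le c$. For $y\in\BB(x_0,1/n)$, put
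$$p_y(v)=n^{-q}\omega(v)^{2s}\Phi_{8n}(y,v),\qquad k(u,v)=n^{-q}\omega(u)^s\Phi_{4n}(u,v)\omega(v)^{-2s}.$$
We have $\omega(v)\le2\omega_n(y,v)$ and $\omega(u)\le\omega(v)\omega_n(u,v)$. So Proposition~\ref{prop:loc} gives
$$|p_y(v)|\le c\,\omega(v)^{-s},\qquad|k(u,v)|\le c\,\omega_n(u,v)^{-s}\omega(v)^{-s}.$$
The first bound shows that $\|p_y\|_{\mathcal H}\le c$, and that $y\mapsto p_y$ is continuous, by dominated convergence. The second bound and \eqref{tail} show that the integral operator $\mathcal K$ on $\mathcal H$ with kernel $k$ has Hilbert--Schmidt norm at most $c$. These constants are independent of $n$ and $x_0$.

For each $d\ge1$, the operator $\mathcal K$ is therefore within $cd^{-1/2}$, in operator norm, of an operator of rank at most $d$. So all the vectors $\mathcal Kp_y$ lie within $cd^{-1/2}$ of a ball of radius $c$ in a subspace of dimension at most $d$. Given $\epsilon'>0$, they can thus be covered by $m$ closed balls of diameter $\epsilon'$, where $m$ is independent of $n$ and $x_0$. Taking preimages and making them disjoint, we obtain a Borel partition of $\BB(x_0,1/n)$.

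Since $\sigma_{8n}$ is the identity on $\Pi_{4n}$, we have $\mathcal Kp_y=n^{-q}\omega^s\Phi_{4n}(y,\circ)$. Hence, for $P\in\Pi_{2n}$,
$$P(y)=\sigma_{4n}(P)(y)=\langle\mathcal Kp_y,\omega^{-s}P\rangle_{\mathcal H}.$$
If $y,y'$ belong to the same set of the partition, the Schwarz inequality gives $|P(y)-P(y')|\le c\epsilon'\|P\|$. Take $\epsilon'=\epsilon/c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:cells}]
Let $\{x_i\}$ be a maximal $1/n$-separated subset of $\Omega$. Assign each point of $\bigcup_i\BB(x_i,1/n)$ to its nearest $x_i$, breaking ties by the index. This gives disjoint Borel sets $V_i$ covering $\Omega$, with $\BB(x_i,1/(3n))\subseteq V_i\subseteq\BB(x_i,1/n)$. By Proposition~\ref{prop:volume}, $\mu^*(V_i)\ge cn^{-q}$. All these sets lie in $\BB(\Omega,1)$, so there are at most $cn^q$ of them.

Split each $V_i$ into at most $m$ pieces by Lemma~\ref{lem:osc}, with $\epsilon=\epsilon_0$. Let $0<\beta<1$. The pieces of $V_i$ of measure at least $\beta\mu^*(V_i)/m$ are declared to be cells, and $Z_n$ is the union of all other pieces. Then (C1) and (C2) hold, and $\mu^*(Z_n\cap V_i)\le\beta\mu^*(V_i)$. On each $V_i$, the function $\omega_n(x,\circ)$ varies by a factor of at most $3$. Hence
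$$\int_{Z_n}|\Phi_n(x,y)|\,d\mu^*(y)\le c\beta\sum_i\int_{V_i}n^q\omega_n(x,y)^{-q-1}d\mu^*(y)\le c\beta.$$
A sufficiently small constant $\beta$ gives (C3).
\end{proof}

\section{Proofs of the results in Section~\ref{sec:main}}\label{sec:proofs}

We first estimate the noise in one cell. For an active cell $Q$, put
$$\xi_Q=\median_I\Big|\frac1{|I|}\sum_{j\in I}\big(z_j-f(y_j)\big)\Big|.$$
The map $t\mapsto[t]$ does not increase the distance to any point of $[-1,1]$. Therefore,
\begin{equation}\label{residual}
|m_Q(P)|\le\xi_Q+\|f-P\|_Q.
\end{equation}
Call a cell $Q$ \emph{good} if both of the following implications hold:
$$N_Q\ge\ell\ \Longrightarrow\ \xi_Q\le8\eta\sqrt{\ell/N_Q},\qquad\qquad M\nu^*(Q)\ge8\ell\ \Longrightarrow\ N_Q\ge M\nu^*(Q)/2.$$

\begin{lemma}\label{lem:noise}
Conditionally on $y_1,\dots,y_M$, an active cell satisfies
\begin{equation}\label{mom}
\Prob\Big(\xi_Q>t\eta\sqrt{8\ell/N_Q}\Big)\le t^{-\ell},\qquad t\ge1.
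\end{equation}
Each cell is good with probability at least $1-2e^{-\ell}$.
\end{lemma}
\begin{proof}
Each block has at least $N_Q/(2\ell)$ elements. By Chebyshev's inequality, its mean noise exceeds the threshold in \eqref{mom} in absolute value with conditional probability at most $1/(4t^2)$. The blocks are conditionally independent, and the event in \eqref{mom} requires more than half of them to do so. Its probability is thus at most $2^\ell(4t^2)^{-\ell/2}=t^{-\ell}$. The last assertion follows from \eqref{mom} with $t=e$, since $e\sqrt8<8$, and from Proposition~\ref{prop:prob}(a).
\end{proof}

For a good cell, the definition gives
\begin{equation}\label{goodcell}
M\nu^*(Q)\ge8\ell(1+\eta^2n^{2\gamma})\quad\Longrightarrow\quad Q\text{ is active and }\ \xi_Q\le8\eta\sqrt{\ell/N_Q}\le4n^{-\gamma}.
\end{equation}
If $A$ is $(r,a,\gamma,L)$-regular, we let $P^*_n$ be a best approximation to $\tilde f$ from $\Pi_{n/2}$. Then
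\begin{equation}\label{best}
\|P_n^*\|\le2L,\qquad\|f-P_n^*\|_{\BB(A,r)}\le cn^{-\gamma}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
(a) By Lemma~\ref{lem:noise}, all cells are good with probability at least $1-\delta$. We work on this event. By (C1), $\ell\le c\log(n/\delta)$, and $\nu^*(Q)\ge can^{-q}$ for each cell $Q\subseteq\BB(A,r)$. So \eqref{goodcell} applies to all these cells if $c_1$ is large enough.

Suppose that $n\ge4/r$. Each point of $\BB(A,r/2)$ then lies in such a cell or in $Z_n$, where $\Res(P)=0$. From \eqref{residual} and \eqref{localerror} with $d=r/2$, we get
\begin{equation}\label{oracle}
\|U_n(Y,\ell,0)-f\|_A\le c\|f-P\|_{\BB(A,r)}+c(1+\|P\|)n^{-\gamma},\qquad P\in\Pi_{n/2}.
\end{equation}
This holds for $n<4/r$ as well, because the left side is at most $2C_0+1$. Note that the smoothness of $f$ has not been used so far. Now take $P=P_n^*$, and apply \eqref{best} and Proposition~\ref{prop:eignet}.

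(b) Put $A_j=\BB(A,r/(j+2))$ and $\varepsilon_j=\sup_{x\in A_j}(\EE|F_j(x)-f(x)|^p)^{1/p}$. We show that $\varepsilon_j\le c2^{-j\gamma}$ for $0\le j\le J$. This is clear when $2^j<4/r$, because $\varepsilon_j\le2C_0+1$.

Let $2^j\ge4/r$, and let $Q\in\Q_{2^j}$ meet $A_{j-1}$, so that $Q\subseteq\BB(A,r)$. Here $N_Q$, $\xi_Q$, and $\Res$ refer to the sample $Y_j$. Let $\beta\ge2\ell$ be a constant to be chosen. Since $q\ge1$, a sufficiently large $c_3$ ensures that
$$|Y_j|\nu^*(Q)\ge c\,2^{j-J}Ma2^{-jq}-1\ge m:=\beta(1+\eta^2n^{2\gamma}).$$
By Proposition~\ref{prop:prob}(a), $\Prob(N_Q<m/2)\le e^{-m/8}$. In particular, $Q$ is inactive with probability at most $e^{-\beta/8}$. Since $\ell>p$, integration of \eqref{mom} gives
$$\EE\big(\xi_Q^p\one_{\{Q\text{ active}\}}\big)\le c\eta^p\,\EE\big(N_Q^{-p/2}\one_{\{Q\text{ active}\}}\big)\le c\eta^p\big(m^{-p/2}+e^{-m/8}\big)\le cn^{-\gamma p}.$$
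Let $P=P^*_{2^j}$. For $y\in Q\cap A_{j-1}$, \eqref{residual} and \eqref{best} yield
$$|\Res(P)(y)|\le c2^{-j\gamma}+\xi_Q\one_{\{Q\text{ active}\}}+|F_{j-1}(y)-f(y)|\one_{\{Q\text{ inactive}\}}.$$
The function $F_{j-1}$ is independent of $Y_j$, and $\Res(P)=0$ on $Z_{2^j}$. Hence
$$\big(\EE|\Res(P)(y)|^p\big)^{1/p}\le c2^{-j\gamma}+e^{-\beta/(8p)}\varepsilon_{j-1},\qquad y\in A_{j-1}.$$
Outside $A_{j-1}$, we have $|\Res(P)|\le1+2L$, and the distance to $A_j$ is at least $r/(j+2)^2$. In \eqref{master}, bound $|T|$ by the non-random kernel $c2^{jq}\omega_{2^j}^{-q-\gamma-2}$. Minkowski's integral inequality and \eqref{tail} give
$$\varepsilon_j\le c2^{-j\gamma}+c_5e^{-\beta/(8p)}\varepsilon_{j-1}+c\big(2^jr/(j+2)^2\big)^{-\gamma-1},$$
where $c_5$ does not depend on $\beta$. The last term is at most $c2^{-j\gamma}$. Choose $\beta$ with $c_5e^{-\beta/(8p)}\le2^{-\gamma-1}$. Then $2^{j\gamma}\varepsilon_j\le c+\frac12\,2^{(j-1)\gamma}\varepsilon_{j-1}$, and the claim follows by induction. Proposition~\ref{prop:eignet} completes the proof.
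\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
We use a family of functions indexed by signs, as in Assouad's method. Let $n$ be large, and let $x_1,\dots,x_K$ be a maximal $5/n$-separated subset of $\BB(x_0,r/2)$. The balls $\BB(x_i,5/n)$ cover $\BB(x_0,r/2)$, so $K\ge cn^q$. The balls $\BB_i=\BB(x_i,2/n)$ are disjoint and contained in $A$. After discarding at most one, we may assume that $\nu^*(\BB_i)\le1/2$ for all $i$.

Put $\psi_i=\Psi_n(\one_{\BB(x_i,1/n)})$. By Lemma~\ref{lem:wave}, $\psi_i$ vanishes outside $\BB_i$, and $\|\psi_i\|\le c$. Since $F(0)=1$, Proposition~\ref{prop:volume} gives
$$\int\psi_i\phi_0\,d\mu^*=\int_{\BB(x_i,1/n)}\phi_0\,d\mu^*\ge cn^{-q}.$$
It follows that $\|\psi_i\|_1\ge cn^{-q}$, and then that $\|\psi_i\|\ge c$. For $\theta\in\{-1,1\}^K$, let $f_\theta=\beta n^{-\gamma}\sum_i\theta_i\psi_i$. Apply Lemma~\ref{lem:wave}(b) to $\sum_i\theta_i\one_{\BB(x_i,1/n)}$, with $S=\gamma$. It shows that $\|f_\theta\|_{W_\gamma}\le1$ for a suitable constant $\beta>0$.

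Given $f^\sharp$, let $\theta_i^\sharp$ be the sign for which $\theta_i^\sharp\beta n^{-\gamma}\psi_i$ is closer to $f^\sharp$ on $\BB_i$. We use the uniform norm in part (a) and the $L^1$ norm in part (b). If $\theta_i^\sharp\ne\theta_i$, the triangle inequality gives, respectively,
\begin{equation}\label{wrong}
\|f^\sharp-f_\theta\|_{\BB_i}\ge cn^{-\gamma},\qquad\|f^\sharp-f_\theta\|_{1,\BB_i}\ge cn^{-\gamma-q}.
\end{equation}

Let $\theta$ be uniformly distributed, and condition on $y_1,\dots,y_M$. Let $N_i$ be the number of these points in $\BB_i$. The labels in $\BB_i$ involve only $\theta_i$, so the posterior law of $\theta$ is a product. The coordinatewise likelihood ratio tests are therefore optimal, both for each $\theta_i$ and for the whole vector, and their errors are conditionally independent. If $\eta>0$, the $i$-th test errs with probability
$$\pi_i=\Prob(\zeta>s_i/\eta),\qquad s_i^2=\beta^2n^{-2\gamma}\sum_j\psi_i(y_j)^2\le c_4n^{-2\gamma}N_i.$$
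There is $c_5\in(0,1/2]$ with $\Prob(\zeta>t)\ge c_5e^{-t^2}$ for $t\ge0$. So $\pi_i\ge c_5\vartheta^{N_i}$, where $\vartheta=\exp(-c_4n^{-2\gamma}/\eta^2)$. This remains true for $\eta=0$, with $\vartheta=0$ and $0^0=1$.

Now $1-\vartheta\le c/(1+\eta^2n^{2\gamma})$ and $\nu^*(\BB_i)\le can^{-q}$. Since $1-t\ge e^{-2t}$ on $[0,1/2]$,
$$\EE\,\vartheta^{N_i}=\big(1-\nu^*(\BB_i)(1-\vartheta)\big)^M\ge\exp(-c_6M/M_n).$$
If $M\le M_n$, the expected number of wrong signs is thus at least $cK\ge cn^q$. Together with \eqref{wrong}, this proves (b).

For (a), Proposition~\ref{prop:prob}(b) gives
$$\Prob(\theta^\sharp=\theta)\le\EE\prod_i\big(1-c_5\vartheta^{N_i}\big)\le\prod_i\big(1-c_5\EE\,\vartheta^{N_i}\big)\le\exp\big(-cn^qe^{-c_6M/M_n}\big).$$
Take $c_1=1/(2c_6)$. The right side is then at most $\exp(-cn^{q-1/2}\delta^{1/2})$. For $n\ge c_3$, this is less than $e^{-2\delta}\le1-\delta$. So, for some $\theta$, at least one sign is wrong with probability exceeding $\delta$, and \eqref{wrong} proves (a).
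\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:adaptive}]
With probability at least $1-\delta$, all cells of all levels $0\le j\le J$ are good. This event does not involve $A,r,a,\gamma,L$, and we work on it. Let $A$ be regular and $x\in\BB(A,r/2)$. We claim that
\begin{equation}\label{interval}
|U^{(j)}(x)-f(x)|\le t_j(x)+c2^{-j\gamma},\qquad0\le j\le J.
\end{equation}
This is clear if $t_j(x)=\infty$. It is also clear if $2^{-j/2}>r/6$, since the left side is bounded. Otherwise, each $y$ with $\rho(x,y)<2^{-j/2}$ lies in $Z_{2^j}$ or in an active cell contained in $\BB(A,r)$. By \eqref{residual} and \eqref{best}, $|\Res(P^*_{2^j})(y)|\le v_j(y)+c2^{-j\gamma}$. Now \eqref{localerror}, with $d=2^{-j/2}$ and $S=2\gamma$, gives \eqref{interval}.

Thus the $j$-th interval has length $2t_j(x)$, and its distance from $f(x)$ is at most $c2^{-j\gamma}$. Projection onto it therefore satisfies
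$$|g_j(x)-f(x)|\le2t_j(x)+c2^{-j\gamma},\qquad|g_j(x)-f(x)|\le\max\big(|g_{j-1}(x)-f(x)|,\,c2^{-j\gamma}\big).$$
Using the first inequality at level $k$ and the second at the later levels, we get
\begin{equation}\label{lepski}
|g_J(x)-f(x)|\le2t_k(x)+c2^{-k\gamma},\qquad0\le k\le J.
\end{equation}

Put $u=\log(M/\delta)/(aM)$ and $n_*=\min(u^{-1/q},(\eta^2u)^{-1/(q+2\gamma)})$. We have to bound the error by $cn_*^{-\gamma}$. Let $n=2^k$ satisfy $\beta n_*/2<n\le\beta n_*$, where $\beta\in(0,1)$ is a small constant. Then $un^q(1+\eta^2n^{2\gamma})\le2\beta^q$. Also, $\ell\le c\log(M/\delta)$, and $a\le1/\mu^*(\BB(A,r))\le c$ by Proposition~\ref{prop:volume}.

If $n^{-1/2}>r/6$, then $n_*$ is bounded, and the assertion follows from $\|\mathcal G^*(Y)\|\le c$. Otherwise $k\ge0$. For $\beta$ small enough, the preceding estimates show that $k\le J$, and that \eqref{goodcell} applies to every cell of $\Q_n$ inside $\BB(A,r)$. So $t_k\le8C_0n^{-\gamma}$ on $\BB(A,r/2)$, and \eqref{lepski} gives $|[g_J]-f|\le cn^{-\gamma}$ there.

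Finally, let $P=P^*_{2^J}$. Then $\sigma_{2^J}([g_J])-P=\sigma_{2^J}([g_J]-P)$. By \eqref{nearfar} with $d=r/2$, this is at most $cn^{-\gamma}$ in absolute value on $A$. The theorem follows from \eqref{best} and Proposition~\ref{prop:eignet}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:inverse}]
Write $\mathcal G^{(j)}=\GG_{2^j}(U^{(j)})$. Then $\|U^{(j)}\|\le2C_0$ and $\|\mathcal G^{(j)}-U^{(j)}\|\le c2^{-jS}$. With probability at least $1-\sum_{j\ge1}2^{-j}\delta=1-\delta$, all cells of all levels are good. On this event, \eqref{oracle} holds for $n=2^j$, with $S$ in place of $\gamma$, whenever $\BB(A,r)\subseteq\BB(x_0,r_0)$.

Suppose that (a) holds. Choose a ball $A$ about $x$, and $r>0$, so small that this inclusion holds and $f$ coincides on $\BB(A,r)$ with a member of $W_\gamma$. Then \eqref{oracle} gives $\|U^{(j)}-f\|_A=O(2^{-j\gamma})$, which implies (b).

Conversely, suppose that (b) holds. After shrinking $A$, we may use \eqref{oracle}. Since $E_n(f)\to0$, it shows that $U^{(j)}\to f$ uniformly on $A$. Summing the differences gives $\|f-U^{(j)}\|_A=O(2^{-j\gamma})$. Proposition~\ref{prop:extension} now yields (a).
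\end{proof}

\appendix
\section{A data space without the additional assumptions}\label{app:example}

We verify the claims in Example~\ref{ex:cone}. The form \eqref{form} lies between $1/4$ and $1$ times the usual Dirichlet form of $\mathbb S^2$. Its generator $\mathcal A$ is thus a uniformly elliptic operator in divergence form with bounded measurable coefficients. On a compact manifold, such an operator has a discrete spectrum $\{\lambda_k^2\}$ and continuous eigenfunctions $\phi_k$. Its heat kernel is continuous, has integral $1$, and satisfies \eqref{gauss} with $q$ equal to the dimension; see \cite{SC}. Hence $e^{-t\mathcal A}v\to v$ uniformly for continuous $v$. By \eqref{christoffel}, the eigenfunction expansion of $e^{-t\mathcal A}v$ converges uniformly. So $\bigcup_n\Pi_n$ is dense in $C(\mathbb S^2)$, and we have a data space with $q=2$ and $\phi_0=1$.

Away from the poles,
$$\mathcal A=-\frac1{\sin\theta}\partial_\theta(\sin\theta\,\partial_\theta)-\frac1{4\sin^2\theta}\partial_\varphi^2.$$
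The function $u=\sqrt{\sin\theta}\cos\varphi$ belongs to $H^1(\mathbb S^2)$, and differentiation gives $\mathcal Au=\frac34u$ off the poles. Smooth functions vanishing near the poles are dense in $H^1(\mathbb S^2)$. So $u$ is an eigenfunction, and $u\in\Pi_1$. It is not Lipschitz continuous, so the Bernstein--Lipschitz condition fails.

Let $L_m$ be the Legendre polynomial of degree $m$. Then $L_m(\cos\theta)$ is an eigenfunction with eigenvalue $m(m+1)$. It is bounded by $1$ and orthogonal to $\Pi_m$. The product assumption, used with $n=m/A^*$, would therefore make
$$\int u^2L_m(\cos\theta)\,d\mu^*=\frac14\int_{-1}^1\sqrt{1-t^2}\,L_m(t)\,dt$$
fast decreasing in $m$. Since $|L_m'|\le m^2$ on $[-1,1]$, the Legendre series of $\sqrt{1-t^2}$ would converge in $C^1[-1,1]$, which is impossible. Hence the product assumption fails. A related failure of smoothness under multiplication is known on fractals \cite{BST}, where the heat kernel bounds are sub-Gaussian.

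\section{Probabilistic estimates}\label{app:prob}

Part (a) below is the Chernoff bound \cite{HR}. Part (b) follows from the negative association of the multinomial law, proved by Joag-Dev and Proschan \cite{JP}.

\begin{prop}\label{prop:prob}
{\rm(a)} If $N$ is a binomial random variable, then $\Prob(N<\EE N/2)\le\exp(-\EE N/8)$.\\
{\rm(b)} Let $N_1,\dots,N_K$ count the points of an independent, identically distributed sample of fixed size in $K$ disjoint sets. If $v$ is non-negative and non-decreasing, then $\EE\prod_iv(N_i)\le\prod_i\EE\,v(N_i)$.
\end{prop}

\end{document}
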